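\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{microtype}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=2.7cm,bottom=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}
\usepackage[font=small,labelfont=bf]{caption}
\setlist{nosep,leftmargin=*}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\SROIQ}{\mathcal{SROIQ}}
\newcommand{\SROI}{\mathcal{SROI}}
\newcommand{\ALC}{\mathcal{ALC}}
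\newcommand{\ALCF}{\mathcal{ALCF}}
\newcommand{\Ctwo}{\mathrm{C}^2}
\newcommand{\TB}{\mathcal{T}}
\newcommand{\AB}{\mathcal{A}}
\newcommand{\KB}{\mathcal{K}}
\newcommand{\DM}{\mathcal{D}}
\newcommand{\SK}{\mathcal{S}}
\newcommand{\TP}{\mathcal{P}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\Con}{\mathrm{Con}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\sn}[1]{\textit{#1}}

\title{\bfseries\Large Unbounded Planning with Local Actions over
$\SROIQ$ Knowledge Graphs:\\ Treewidth with Unique Names, Tree-Depth without}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Planning over a $\SROIQ$ knowledge graph is decidable if the length of plans is bounded. We determine when this bound can be dropped although actions create individuals. We consider \emph{local} actions, whose effects concern only their participants, the individuals they create and the initial individuals, in domains of two kinds: those that record their timeline and those that never delete. The \emph{skeleton} of a domain is what remains when the ontology and its assertions are erased, and the \emph{interaction graph} of a run joins the created individuals that take part in a common event. Fix any skeleton of either kind, and consider plan existence for all $\SROIQ$ domains of that kind built on it. We prove that under the unique name assumption this problem is decidable if and only if the interaction graphs of the skeleton have bounded treewidth. Under the semantics of OWL, which lacks the assumption, it is decidable if and only if they have bounded tree-depth; with a recorded timeline, this means that runs have bounded length. Both undecidability results need only $\ALCF$ and one fixed set of rules for each skeleton. With a recorded timeline and without number restrictions, the criterion is treewidth under both semantics. All decidable cases are solved by one planning procedure that is not told the bound. Its main ingredient is a result on reasoning: with unique names, consistency of an ABox with a $\SROIQ$ terminology (negative role assertions being on simple roles) is effectively definable in existential monadic second-order logic over individuals and edges.
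\end{abstract}

\section{Introduction}
\label{sec:intro}

A Temporal Dynamic Knowledge Graph (TDKG), as studied by Sharafi and Shahbazi \cite{source}, is a $\SROIQ$ knowledge base that is changed by rules. A rule applies when its preconditions are entailed. It deletes and inserts assertions, and it may create individuals. A plan has to reach a goal through consistent states. Sharafi and Shahbazi decide plan existence for a given bound on the length, and they leave decidable fragments for unbounded plans to future work. Some restriction is needed, because planning with object creation is undecidable even without an ontology \cite{correa}. This raises three questions.

\begin{itemize}
\item \emph{May the graph keep growing?} The usual restrictions fix the objects or bound the size of the states. A knowledge graph, however, accumulates accounts, letters and events, and the ontology reasons over all of them.
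\item \emph{Where is the limit?} A modeller who has fixed how actions bring individuals together wants to know whether an arbitrary ontology can be put on top. A list of sufficient conditions does not answer this.
\item \emph{Is a new name a new thing?} OWL does not make the unique name assumption, so the ontology may force a created individual to equal an older one. It is not evident whether this affects decidability.
\end{itemize}

\paragraph{Approach.} We separate a TDKG into two layers. Its \emph{skeleton} is an ordinary planning domain with object creation, and it says which individuals may take part in an event. A \emph{refinement} of the skeleton adds a terminology, entailed preconditions and effects on assertions. Every run has an \emph{interaction graph}, in which two created individuals are adjacent if they occur in a common event. The \emph{width} of the run is the treewidth of this graph, and its \emph{depth} is the tree-depth.

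Actions are \emph{local}: an event changes only what concerns its participants, the individuals it creates and the initial individuals. We treat two kinds of TDKG. In a \emph{clocked} TDKG each event creates the next time instant, and deletions are unrestricted. In an \emph{insert-only} TDKG nothing is deleted. For every skeleton of either kind, Table~\ref{tab:main} says exactly when plan existence is decidable for its refinements of the same kind.

\begin{table}[t]
\centering\small
\caption{The necessary and sufficient condition on the runs of a skeleton for plan existence over its refinements to be decidable (Theorem~\ref{thm:main}). Actions are local.}
\label{tab:main}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Terminologies} & \textbf{Kind of TDKG} & \textbf{Unique names} & \textbf{OWL semantics}\\ \midrule
from $\ALCF$ to $\SROIQ$ & clocked or insert-only & bounded width & bounded depth\\
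from $\ALC$ to $\SROI$ & clocked & bounded width & bounded width\\
\bottomrule
\end{tabular}
\end{table}

For decidability we describe runs in monadic second-order logic (MSO). The obstacle is the reasoner. Nominals, inverse roles and number restrictions together impose global constraints on cardinalities, and models need not resemble trees even if the ABox does. Moreover, a plan uses consistency positively, for its states, and negatively, for its preconditions. We show that with unique names a terminology can be replaced by finitely many \emph{blueprints}: an ABox is consistent iff one of them colours it. For undecidability we let the planner draw a grid on the interaction graph and let the ontology inspect the drawing. Without unique names a long path is enough, because functional roles fold it into a grid.

\paragraph{A running example, in three stages.} In a bank with a fixed set of customers, the action \sn{Open} creates an account. The interaction graphs have no edges, and planning is decidable for all insert-only refinements under both semantics. Now add an action \sn{Derive} that creates a sub-account of an account. The graphs are forests. Planning stays decidable with unique names and becomes undecidable under OWL semantics. Finally add an action \sn{Transfer} between any two accounts. Every graph now arises, and planning is undecidable under both semantics.

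\paragraph{Contributions.}
\begin{enumerate}[label=\textbf{C\arabic*.}]
\item The classification of Table~\ref{tab:main}, which covers every clocked and every insert-only skeleton with local actions (Theorem~\ref{thm:main}).
\item An effective definition of $\SROIQ$ ABox consistency under unique names in existential MSO over individuals and edges (Theorem~\ref{thm:def}). For a fixed terminology and vocabulary, it gives linear-time consistency checking on ABoxes of bounded treewidth (Corollary~\ref{cor:linear}).
\item A planner that finds a plan whenever one exists and terminates in all decidable cases of Table~\ref{tab:main}, without being given a bound (Theorem~\ref{thm:planner}).
\item Two concrete fragments, guarded insert-only rules and clocked rules with boundedly many active individuals, in which states grow without bound and planning over $\SROIQ$ with unique names is decidable. Both are undecidable under OWL semantics (Section~\ref{sec:fragments}).
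\end{enumerate}

\paragraph{Organisation.} Related work is reviewed in Section~\ref{sec:related}, and the results that we use are stated in Section~\ref{sec:prelim}. Section~\ref{sec:actions} introduces the action model and states the classification. Section~\ref{sec:def} expresses reasoning in MSO, Section~\ref{sec:planner} gives the planner, and Section~\ref{sec:undec} proves undecidability. Section~\ref{sec:fragments} derives the fragments, and Section~\ref{sec:discussion} discusses limitations.

\section{Related Work}
\label{sec:related}

\paragraph{Planning with ontologies.} Knowledge and action bases obtain decidability from conditions that bound the number of individuals in a run or in a state \cite{kab,ekab}. The compilations of Borgwardt et al.\ \cite{borgwardt} and of John and Koopmann \cite{john} work with a finite set of objects. The latter also keep a planning layer apart from the ontology, as our skeletons do. Ahmetaj et al.\ \cite{ahmetaj} study bounded and unbounded planning where states are interpretations and not knowledge bases. Our starting point is the bounded problem of \cite{source}. We know of no earlier criterion for unbounded planning over $\SROIQ$ that is both necessary and sufficient.

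\paragraph{Treewidth of behaviours.} MSO satisfiability is decidable on structures of bounded treewidth \cite{courcelle}. Seese \cite{seese} proved a converse for MSO with quantification over edge sets, by means of grid minors. Our theorem on width follows this pattern, with ontologies in the place of MSO sentences. Madhusudan and Parlato \cite{madhusudan} explain many decidability results for automata by the treewidth of their runs, and Abdulla et al.\ \cite{abdulla} use MSO to verify database-driven systems that modify only recent values. Neither has a reasoner in the transition relation. Insert-only skeletons are existential rules, for which bounded treewidth and guardedness are the standard conditions \cite{baget,cali}. Amarilli and Benedikt \cite{amarilli} combine such rules with description logics under first-order semantics. In our setting a rule fires only on entailed facts, and only if the planner chooses it.

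\paragraph{Descriptions of ABox consistency.} For $\ALC$ and several extensions without counting, consistency is a constraint satisfaction problem \cite{bienvenu} and hence definable in MSO. With counting and nominals, NP data complexity is known for two-variable logic \cite{pratt}, and there is a translation of $\mathcal{ALCHOIQ}$ into Datalog with stable negation \cite{lukumbuzya}. Both use integer constraints. Kotek, Veith and Zuleger \cite{kotek} decide finite satisfiability of the conjunction of a two-variable sentence and an MSO sentence whose part of the structure has bounded treewidth. They translate MSO into two-variable logic, whereas we need to place consistency under negation inside MSO. The kings and the court of our blueprints come from the decidability proofs for two-variable logic, in particular that of Gr\"adel, Otto and Rosen \cite{gor}. What we add is one finite family of blueprints that serves all ABoxes.

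\paragraph{Grids and unique names.} The use of entailment to check that the cells of a grid are closed is due to work on $\ALCF$ with unrestricted ABoxes \cite{emptiness,lutzwolter}. We adapt it to grids that exist only as minors or as quotients. The quotients are foldings in the sense of Stallings \cite{stallings}. Dropping unique names is known to raise the data complexity of $\mathit{DL\text{-}Lite}$ with number restrictions \cite{artale}. Our argument for bounded depth rests on the fact that graphs of bounded tree-depth have only finitely many cores \cite{nesetril}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Knowledge bases}

We use $\SROIQ$ as defined in \cite{sroiq}. Its fragment without number restrictions is $\SROI$, and $\ALCF$ is $\ALC$ with axioms that declare roles functional. An \emph{assertion} has the form $C(a)$, $R(a,b)$ or $\neg S(a,b)$, where $C$ is a possibly complex concept, $R$ is a role and $S$ is a simple role. A \emph{knowledge base} (KB) $\KB=\langle\TB,V,\AB\rangle$ consists of a terminology $\TB$, a finite non-empty set $V$ of individual names that contains all names in use, and a finite set $\AB$ of assertions.

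Under \emph{OWL semantics} a model of $\KB$ is any interpretation, finite or infinite, that satisfies $\TB$ and $\AB$. Under \emph{unique names} it must also interpret different members of $V$ by different elements. Consistency and entailment refer to the chosen semantics. Under both, enlarging $V$ and $\AB$ preserves inconsistency and entailments.

\subsection{Two-variable logic}

$\Ctwo$ is first-order logic with two variables, equality, unary and binary predicates, and the quantifiers $\exists^{\ge c}$. A name $o$ of a terminology is represented by a unary predicate $O$ and a conjunct $\exists^{=1}x\,O(x)$.

\begin{theorem}[\cite{kazakov,simancik}]\label{thm:ctwo}
From a $\SROIQ$ terminology $\TB$ one can compute a $\Ctwo$ sentence $\varphi$ such that $\TB$ and $\varphi$ have the same models after restriction to the concept names, simple roles and individual names of $\TB$. If $\TB$ is in $\SROI$, then $\varphi$ uses counting and equality only in the conjuncts $\exists^{=1}x\,O(x)$.
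\end{theorem}

This is the usual elimination of role chains, followed by the standard translation. Universal restrictions are made to simulate automata for the chains, and the chains are dropped. Closing a model under them again changes only non-simple roles.

\subsection{Treewidth, tree-depth and MSO}

The \emph{tree-depth} of a graph is the least number of levels of a rooted forest on its vertices in which every edge of the graph joins a vertex to an ancestor. Treewidth is defined as usual, and the empty graph has value $0$ for both. Both measures are monotone under subgraphs, and removing a vertex lowers each by at most one. Treewidth is at most tree-depth. A class of graphs has bounded tree-depth iff the length of its simple paths is bounded \cite{nesetril}. The treewidth of a relational structure is that of its Gaifman graph.

\begin{theorem}\label{thm:tools}
\begin{enumerate}[label=(\alph*)]
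\item Given an MSO sentence and a number $k$, it is decidable whether the sentence has a finite model of treewidth at most $k$ \cite{courcelle,seese}.
\item Given $k$, one can compute a finite set of forbidden minors for the graphs of treewidth at most $k$ \cite{lagergren}.
\item If a class of graphs has unbounded treewidth, then every finite rectangular grid is a minor of one of its members \cite{rs}.
\end{enumerate}
\end{theorem}

A fixed minor can be described by quantifying over its branch sets. By (b), an MSO sentence for ``treewidth at most $k$'' is therefore computable. The same holds for tree-depth, which is at most $k+1$ iff every component has a vertex whose removal leaves tree-depth at most $k$.

\section{Actions, Runs and Skeletons}
\label{sec:actions}

\subsection{Rules and plans}

Besides assertions, a state contains \emph{plain facts}. These are ground atoms over further predicates of any arity, which the reasoner does not see. A \emph{state} is a triple $(V,F,\AB)$ of individuals, plain facts and assertions, and its KB is $\langle\TB,V,\AB\rangle$. A TDKG consists of a terminology $\TB$, an initial state $(V_0,F_0,\AB_0)$ with $V_0\neq\emptyset$, and finitely many rules. All names that occur in the terminology, the rules or the goal belong to $V_0$.

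A \emph{pattern} is a finite set of plain atoms and assertion atoms, whose arguments are variables or members of $V_0$. It \emph{holds} in a state if its variables can be mapped into $V$ so that its plain atoms belong to $F$ and its assertion atoms are entailed.

\begin{definition}[Local rule, step]\label{def:rule}
A \emph{rule} has a list of \emph{participant} variables, a list of \emph{new} variables and three patterns: the body, the delete template and the insert template. The templates contain no variables other than participants and new variables, and new variables occur only in the insert template. The body may contain further variables.

An \emph{event} is a rule together with values for its participants and its new variables, its \emph{arguments}. It is \emph{applicable} in $(V,F,\AB)$ if the participants lie in $V$, the body holds with these participants, and the new variables have pairwise different values outside $V$. Applying it adds these values to $V$, removes the instantiated delete template from $F$ and $\AB$, and then adds the instantiated insert template.
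\end{definition}

\begin{definition}[Run, plan]
A \emph{run} is a finite sequence of events, applied in turn from the initial state, such that each event is applicable and every state is consistent. A \emph{plan} for a pattern $G$, the goal, is a run in whose last state $G$ holds.
\end{definition}

Throughout, $v\ge1$ bounds the number of arguments of an event.

\begin{definition}[Two kinds of TDKG]
A TDKG is \emph{insert-only} if all its delete templates are empty. It is \emph{clocked} if there is a unary plain predicate \sn{Now} with the following properties. $F_0$ contains exactly one fact $\sn{Now}(t_0)$. Every rule has a participant $t$ and a new variable $t'$, requires and deletes $\sn{Now}(t)$, and inserts $\sn{Now}(t')$. No other template atom mentions \sn{Now}.
\end{definition}

In a clocked TDKG the instants are individuals, and rules may insert assertions about them.

\begin{remark}\label{rem:model}
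Entailed preconditions, syntactic updates, creation and the consistency of all states are as in \cite{source}. There, however, an event fires its rules once for every match of their bodies, so effects need not be local, and all events of a plan are asserted in advance. We also omit equality assertions, side conditions and a separate set of assumptions, and we add plain facts.
\end{remark}

\subsection{Skeletons and the classification}

\begin{definition}[Width, depth]
The \emph{interaction graph} of a run has the created individuals as vertices. Two of them are adjacent if they are arguments of a common event. The \emph{width} and the \emph{depth} of the run are the treewidth and the tree-depth of this graph. A TDKG has \emph{bounded} width (depth) if one number bounds the width (depth) of all its runs.
\end{definition}

The further variables of a body contribute no edges. Preconditions may thus inspect the whole state at no cost in width.

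\begin{definition}[Skeleton, refinement]
A \emph{skeleton} is a TDKG without terminology, assertions and assertion atoms. A TDKG $\DM$ \emph{refines} a skeleton $\SK$ if it has the same $V_0$ and $F_0$, and each of its rules becomes a rule of $\SK$ when the assertion atoms are erased. If $\SK$ is insert-only, we require $\DM$ to be insert-only too.
\end{definition}

A rule of $\SK$ may have several variants in $\DM$. Refinements of a clocked skeleton are clocked. Erasing the assertions turns a run of $\DM$ into a run of $\SK$ with the same interaction graph.

\begin{example}[The bank]
Let $F_0=\{\sn{Customer}(\sn{ann})\}$. The rule \sn{Open} requires $\sn{Customer}(x)$, creates $y$ and inserts $\sn{Account}(y)$. The rule \sn{Derive} does the same with the body $\sn{Account}(x)$. The rule \sn{Transfer} has two participants, both accounts, and no effect on plain facts. A refinement might add to \sn{Open} the entailed precondition $\sn{Eligible}(x)$ and the effect $\sn{owns}(x,y)$, with an axiom that a minor owns at most one account.
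\end{example}

For a logic $\mathcal L$, let $\textsc{Plan}(\SK,\mathcal L)$ be the following problem: given a refinement of $\SK$ in $\mathcal L$ and a goal in $\mathcal L$, is there a plan?

\begin{theorem}[Classification]\label{thm:main}
Let $\SK$ be a clocked or insert-only skeleton with local rules.
\begin{enumerate}[label=(\alph*)]
\item Under unique names and for $\ALCF\subseteq\mathcal L\subseteq\SROIQ$, the problem $\textsc{Plan}(\SK,\mathcal L)$ is decidable iff $\SK$ has bounded width.
\item Under OWL semantics and for $\ALCF\subseteq\mathcal L\subseteq\SROIQ$, it is decidable iff $\SK$ has bounded depth.
\item If $\SK$ is clocked, then under either semantics and for $\ALC\subseteq\mathcal L\subseteq\SROI$, it is decidable iff $\SK$ has bounded width.
\end{enumerate}
\end{theorem}

The proof is completed at the end of Section~\ref{sec:undec}. Decidability is shown in three \emph{settings}, each with its own \emph{measure} of runs.
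\begin{description}
\item[(S1)] Unique names and $\SROIQ$; the measure is width.
\item[(S2)] OWL semantics and $\SROI$; the measure is width.
\item[(S3)] OWL semantics and $\SROIQ$; the measure is depth.
\end{description}

\section{What the Planner Needs from the Ontology}
\label{sec:def}

\subsection{The statement}

Fix $\TB$, $V_0$ and a finite vocabulary $\Omega$ of concepts, roles and negated simple roles. A \emph{record structure} of arity $m$ is a finite structure whose elements are \emph{records} and \emph{individuals}. It names the members of $V_0$, and it has binary relations $\mathit{arg}_1,\dots,\mathit{arg}_m$, each a partial function from records to individuals. It \emph{carries} a KB $\langle\TB,V,\AB\rangle$ over $\Omega$ if $V\supseteq V_0$ is a set of its individuals and the two names of each role assertion of $\AB$, positive or negative, are arguments of a common record. We present the KB by expanding the structure with a relation for $V$ and one for each member of $\Omega$. The \emph{depth} of the KB is the tree-depth of the graph that its role assertions form on $V\setminus V_0$.

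\begin{theorem}[Definability]\label{thm:def}
In settings (S1) and (S2) one can compute from $\TB$, $V_0$, $\Omega$ and $m$ an existential MSO sentence $\Con$, and an MSO formula $\Ent_\alpha(x,y)$ for each assertion atom $\alpha(x,y)$ over $\Omega$, with the following property. For every record structure of arity $m$ and every KB $\KB$ that it carries, $\Con$ holds iff $\KB$ is consistent, and for $a,b\in V$ the formula $\Ent_\alpha(a,b)$ holds iff $\KB\models\alpha(a,b)$. In setting (S3), given also a number $d$, one can compute such formulas for the KBs of depth at most $d$.
\end{theorem}

\subsection{A local form of the terminology}

The \emph{1-type} of an element $x$ is the set of literals in $x$ alone that it satisfies, including those of the form $R(x,x)$. The \emph{2-type} $\tp(x,y)$ of two different elements is the set of literals in $x$ and $y$ that they satisfy. It leads \emph{from} the 1-type of $x$ \emph{to} that of $y$, and $\tp(x,y)^{-1}=\tp(y,x)$.

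Our signatures will contain a special binary predicate $f$. We say that $x$ \emph{counts} $y$ if $f(x,y)$ holds, and a 2-type is \emph{counted} if it contains $f(x,y)$. A 2-type $\tau$ is \emph{silent} if neither $\tau$ nor $\tau^{-1}$ is counted. The \emph{star} of $x$ is its 1-type together with the multiset of the types $\tp(x,y)$ for the elements $y\neq x$ that it counts.

\begin{lemma}[Local form]\label{lem:local}
From a $\Ctwo$ sentence $\varphi$ one can compute a larger signature, a number $c\ge1$, a set $\Theta$ of 2-types closed under inversion, and a finite set $\Sigma$ of stars with at most $c$ entries each, such that the following holds. Call a structure \emph{legal} if all its 2-types are in $\Theta$ and all its stars are in $\Sigma$. Then the models of $\varphi$ are exactly the reducts of the legal structures.
\end{lemma}
\begin{proof}
Name the quantified subformulas by fresh unary predicates, innermost first. The models of $\varphi$ are then the reducts of the models of a sentence
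\[
\forall x\,\beta(x)\ \wedge\ \bigwedge_j\forall x\,\bigl(P_j(x)\leftrightarrow\exists^{\ge c_j}y\,\gamma_j(x,y)\bigr)
\]
with $\beta$ and all $\gamma_j$ quantifier-free. Put $c=1+\sum_jc_j$, add $\forall x\,\exists^{\le c}y\,f(x,y)$, and replace the $j$-th conjunct by
\[
\forall x\forall y\,\bigl(\neg P_j(x)\wedge\gamma_j(x,y)\to f(x,y)\bigr)\ \wedge\
\forall x\,\bigl(P_j(x)\leftrightarrow\exists^{\ge c_j}y\,(f(x,y)\wedge\gamma_j(x,y))\bigr).
\]
The new sentence implies the old one. Conversely, a model of the old one expands to a model of the new one: for each $j$, let $x$ count $c_j$ witnesses of $\gamma_j$ if $P_j(x)$ holds, and all witnesses otherwise. Every condition of the new sentence is a condition on 2-types or on stars.
\end{proof}

\subsection{Blueprints}

Fix $c$, $\Theta$ and $\Sigma$. A blueprint lists the scarce elements of a legal structure one by one and describes the others by profiles.

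\begin{definition}[Profile]
Let $K$ be a finite, possibly empty structure whose 2-types are in $\Theta$. Its elements are called \emph{kings}. A \emph{profile} $p$ over $K$ consists of
\begin{itemize}
\item a 1-type $\lambda_p$;
\item for each king $k$, a type $\kappa_p(k)\in\Theta$ from $\lambda_p$ to the 1-type of $k$;
\item a multiset $M_p$ of counted types of $\Theta$ that start in $\lambda_p$, the \emph{demands}.
\end{itemize}
We require that $\lambda_p$, with $M_p$ and the counted types among the $\kappa_p(k)$, forms a star of $\Sigma$. The profile is \emph{free} if no $\kappa_p(k)^{-1}$ is counted.
\end{definition}

\begin{definition}[Blueprint]
A \emph{blueprint} consists of such a structure $K$, a finite list $C$ of profiles (the \emph{court}) and a set $P$ of free profiles, subject to three conditions.
\begin{enumerate}[label=(P\arabic*)]
\item For each king $k$, its 1-type, its counted types inside $K$ and the counted types among the $\kappa_p(k)^{-1}$, for the entries $p$ of $C$, form a star of $\Sigma$.
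\item For each $p$ in $C$ or $P$ and each $\tau\in M_p$ there is $q\in P$ such that $\tau$ ends in $\lambda_q$ and, if $\tau^{-1}$ is counted, $\tau^{-1}\in M_q$.
\item For all $p,q$ in $C$ or $P$, possibly equal, $\Theta$ contains a silent type from $\lambda_p$ to $\lambda_q$.
\end{enumerate}
Its \emph{size} is $|K|+|C|$.
\end{definition}

Let $A$ be a finite set of ground literals over a non-empty set $V$ of names. Two different names are \emph{linked} if they occur in a common literal.

\begin{definition}[Colouring]\label{def:colouring}
A \emph{colouring} of $(V,A)$ by a blueprint assigns to each $a\in V$ a colour $h(a)$, which is a king, an entry of $C$ or a member of $P$. Each king and each entry of $C$ is used at most once. It also assigns to each linked pair a type $\tau(a,b)\in\Theta$ from the 1-type of $h(a)$ to that of $h(b)$, with $\tau(b,a)=\tau(a,b)^{-1}$. We require:
\begin{enumerate}[label=(H\arabic*)]
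\item The assigned 1-types and 2-types make all literals of $A$ true.
\item If $a,b$ are linked and $h(b)$ is a king, then $\tau(a,b)$ is the type of $(h(a),h(b))$ in $K$ if $h(a)$ is a king, and $\kappa_{h(a)}(h(b))$ otherwise.
\item If $h(a)$ is not a king, then the counted types $\tau(a,b)$, for the linked $b$ such that $h(b)$ is not a king, form a submultiset of $M_{h(a)}$.
\end{enumerate}
\end{definition}

\begin{lemma}[A colouring gives a model]\label{lem:build}
If $(V,A)$ has a colouring by some blueprint, then there is a legal structure whose domain includes $V$ and in which $A$ is true.
\end{lemma}
\begin{proof}
Start with the kings, one element for each entry of $C$, and the names with a colour in $P$. Identify every other name with its colour; different names remain different elements. Every element that is not a king has a profile. Give it the 1-type and the 2-types to the kings that its profile prescribes. Keep the types inside $K$, and give each linked pair its type $\tau(a,b)$. By (H2) these assignments agree. By (H3) the following invariant holds: the counted types assigned from a non-king to other non-kings form a submultiset of its demands.

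Suppose that a non-king $x$ has a demand $\tau$ that is not yet met. Add a new element $y$ with the profile $q$ given by (P2), assign its 1-type and its types to the kings according to $q$, and put $\tp(x,y)=\tau$. The invariant holds for $x$, and by (P2) also for $y$. Repeat this step fairly, so that in the limit every demand is met exactly. Give all remaining pairs of non-kings a silent type, which exists by (P3).

All 2-types are in $\Theta$. The star of a non-king is the star required of its profile. Outside $K$, a king counts only elements of the court, since all other profiles are free. Its star is therefore in $\Sigma$ by (P1). Finally, $A$ is true by (H1).
\end{proof}

The converse needs a bound on the size that does not depend on $A$. Let $s=\max(1,|\Sigma|)$, and define
\[
n_0=0,\qquad n_{i+1}=c\,s\,n_i+2c+1,\qquad n^{*}=(c+1)\,s\,n_s .
\]

\begin{lemma}[A model gives a small blueprint]\label{lem:extract}
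If $A$ is true in a legal structure whose domain includes $V$, then $(V,A)$ has a colouring by a blueprint of size at most $n^{*}$.
\end{lemma}
\begin{proof}
The $s+1$ intervals $(n_i,n_{i+1}]$ with $0\le i\le s$ are disjoint. Choose $i$ such that no star has its number of realisations in the $i$-th interval. Let $K$ be the substructure of the elements whose star is realised at most $n_i$ times. Call an element outside $K$ a \emph{courtier} if a king counts it, and \emph{ordinary} otherwise. There are at most $sn_i$ kings and at most $csn_i$ courtiers. The star of a non-king is realised more than $n_{i+1}$ times, so
\begin{equation}\label{eq:gap}
\text{the star of each non-king is the star of at least $2c+2$ ordinary elements.}
\end{equation}
Each non-king has a profile: its 1-type, its types to the kings, and the multiset of its counted types to non-kings. Let $C$ list the profiles of the courtiers, one entry for each. Let $P$ be the set of profiles of ordinary elements; these are free. Condition (P1) holds because a king counts only kings and courtiers.

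For (P2), let $\tau=\tp(x,y)$ be counted, where $x$ and $y$ are non-kings. By \eqref{eq:gap} some ordinary $y'$ has the star of $y$. Let $q$ be its profile. If $\tau^{-1}$ is counted, then it occurs in this star, so $\tp(y',x')=\tau^{-1}$ for some $x'$. Since $\tau$ is counted, $x'$ counts $y'$. As $y'$ is ordinary, $x'$ is not a king. Hence $\tau^{-1}\in M_q$.

For (P3), use \eqref{eq:gap} to choose sets $X$ and $Y$ of $2c+2$ elements each, with 1-types $\lambda_p$ and $\lambda_q$. There are at least $(2c+2)(2c+1)$ pairs $(x,y)\in X\times Y$ with $x\ne y$. In at most $(2c+2)\cdot2c$ of them one element counts the other. So some pair has a silent type.

Colour a name by itself if it is a king, by its entry if it is a courtier, and by its profile otherwise. Give each linked pair its actual type. Conditions (H1)--(H3) then hold by the definition of the profiles.
\end{proof}

\subsection{From blueprints to formulas}

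\begin{proof}[Proof of Theorem~\ref{thm:def} in setting (S1)]
Extend $\TB$ by a definition $B_C\equiv C$, with a fresh name $B_C$, for each concept $C$ of $\Omega$. For each role $R$ that occurs in $\Omega$, add a fresh simple role $R'\sqsubseteq R$. Replace $C(a)$ by $B_C(a)$ and each positive $R(a,b)$ by $R'(a,b)$. This does not affect consistency. Apply Theorem~\ref{thm:ctwo} to obtain $\varphi$, and add the literal $O(o)$ for each name $o$ of the terminology. The ABox becomes a set $A$ of literals, and $\KB$ is consistent iff $\varphi$ and $A$ have a model in which the names of $V$ are different. By Lemmas~\ref{lem:local}--\ref{lem:extract}, this holds iff $(V,A)$ has a colouring by a blueprint of size at most $n^{*}$.

There are finitely many such blueprints up to isomorphism, and they can be listed. For each of them, quantify a set of individuals for each colour, and a set $Y_{i,j,\tau}$ of records for all $i,j\le m$ and $\tau\in\Theta$. Read $\tau(a,b)=\tau$ as saying that, for some $i$ and $j$, a record in $Y_{i,j,\tau}$ has $a$ as its $i$-th and $b$ as its $j$-th argument. Every assignment of types to linked pairs can be written in this way, because the structure carries $\KB$. It is first-order expressible that every name has exactly one colour and every linked pair exactly one type. So are the conditions of Definition~\ref{def:colouring}, since (H3) counts only up to $c$. The disjunction over all blueprints gives $\Con$.

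For entailment take fresh concept names $U_1$ and $U_2$. If $\alpha$ is $C(x)$, add the axiom $U_1\sqsubseteq\neg C$. If it is $R(x,y)$, add $U_1\sqsubseteq\forall R.\neg U_2$. If it is $\neg S(x,y)$, add to $\varphi$ the conjunct $\forall x\forall y\,(U_1(x)\wedge U_2(y)\to S(x,y))$. In each case $\KB\models\alpha(a,b)$ iff $\AB\cup\{U_1(a),U_2(b)\}$ is inconsistent with the extended theory. So $\Ent_\alpha(x,y)$ is the negation of the consistency sentence for that theory, with $U_1$ read as $\{x\}$ and $U_2$ as $\{y\}$.
\end{proof}

\begin{proof}[Proof in setting (S2)]
Call two elements \emph{twins} if they satisfy the same unary predicates and have the same predecessors and successors under every binary predicate. Obtain $\varphi$ and $A$ as above. Let $\varphi'$ result from $\varphi$ by replacing each conjunct $\exists^{=1}x\,O(x)$ by the statement that all elements of $O$ are twins. This statement is in $\Ctwo$. It consists of
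\[
\forall x\forall y\,\bigl(O(x)\wedge O(y)\wedge B(x)\to B(y)\bigr)
\quad\text{and}\quad
\forall x\,\bigl(\exists y\,(O(y)\wedge R(x,y))\to\forall y\,(O(y)\to R(x,y))\bigr)
\]
for all unary $B$ and for all binary $R$ and their inverses.

We claim that $\varphi$ and $A$ have a model iff $\varphi'$ and $A$ have a model with different names. Given the former, replace each element by $|V|$ twins and send the names to different copies. Given the latter, take the quotient by the twin relation; each $O$ becomes a singleton, since $A$ contains $O(o)$. Both operations preserve literals and sentences without counting and equality, and by Theorem~\ref{thm:ctwo} the other conjuncts of $\varphi$ are of this form. Now proceed as in (S1) with $\varphi'$. The extensions used for entailment involve neither counting nor equality.
\end{proof}

\begin{proof}[Proof in setting (S3)]
A \emph{homomorphism} between two KBs over $\TB$ is a map between their individuals that fixes $V_0$ and sends assertions to assertions. Under OWL semantics, a model of the target yields a model of the source by composing the interpretation of names with the map. Hence homomorphisms preserve inconsistency and entailed assertions.

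Let $\KB$ have depth at most $d$, and let $a,b\in V$. Take a forest on $V\setminus V_0$ that witnesses the depth. Label each vertex $x$ with the assertions that involve $x$ and otherwise only $V_0$ and ancestors of $x$, where $x$ and its ancestors are referred to by their levels. Also record whether $x=a$ and whether $x=b$. The number $\ell$ of possible labels is computable. Suppose that two siblings, or two roots, have isomorphic labelled subtrees. Mapping the first subtree onto the second is a homomorphism onto a sub-KB that fixes $a$ and $b$. Repeat this until no such pair remains.

If $r_j$ is the number of labelled trees with at most $j$ levels and without isomorphic sibling subtrees, then $r_1\le\ell$ and $r_{j+1}\le\ell\,2^{r_j}$. So the remaining sub-KB has at most $n$ individuals, for a computable $n$. It follows that $\KB$ is inconsistent iff some inconsistent KB with at most $n$ individuals maps to it. Likewise $\KB\models\alpha(a,b)$ iff some KB with at most $n$ individuals entails an assertion $\alpha(a',b')$ and maps to $\KB$ with $a'\mapsto a$ and $b'\mapsto b$. A $\SROIQ$ reasoner can list these small KBs up to renaming, and the existence of a homomorphism from a fixed KB is first-order expressible.
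\end{proof}

\begin{corollary}\label{cor:linear}
Fix a $\SROIQ$ terminology, a finite vocabulary $\Omega$ and a number $k$. Under unique names, consistency of ABoxes over $\Omega$ of treewidth at most $k$ is decidable in linear time.
\end{corollary}
\begin{proof}
Use one record for each role assertion. The resulting structure has treewidth at most $k+1$, and a fixed MSO sentence can be evaluated on such structures in linear time \cite{bodlaender,courcelle}.
\end{proof}

\section{Planning without a Bound on the Length}
\label{sec:planner}

\subsection{Logs}

Fix a TDKG and a goal, and let $\Omega$ be the vocabulary of their assertions and assertion atoms. A \emph{log} is a record structure with the following first-order properties.
\begin{itemize}
\item There is one \emph{start record}, whose arguments are the members of $V_0$. We regard it as inserting $F_0$ and $\AB_0$.
\item Every other record is labelled with one rule. It has an argument for each participant and each new variable of the rule, followed by the members of $V_0$.
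\item Each individual outside $V_0$ is the value of exactly one new variable of exactly one record, and no member of $V_0$ is such a value.
\end{itemize}
Every run has a log, with one record for each event. The log does not store the order of the events. Its interaction graph is defined as for runs and is first-order definable in it.

If the interaction graph has treewidth at most $k$, then the log has treewidth at most $k+|V_0|+1$. To see this, add $V_0$ to every bag of a tree decomposition. The created arguments of a record form a clique, so all its arguments lie in one bag. Attach to that bag a copy that also contains the record.

\begin{lemma}[Runs are definable]\label{lem:runs}
In each of the settings (S1)--(S3), given a clocked or insert-only TDKG, a goal and a number $k$, one can compute MSO sentences whose finite models are, up to isomorphism, exactly the logs of the runs, respectively of the plans, of measure at most $k$.
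\end{lemma}
\begin{proof}
Both sentences say that the structure is a log whose interaction graph has measure at most $k$. The states considered below consist of atoms inserted by records. Their KBs are therefore carried by the log, and in (S3) they have depth at most $k$. If such a state is defined by MSO formulas with parameters, we substitute these formulas into those of Theorem~\ref{thm:def}. In this way MSO expresses that the state is consistent and that a given pattern holds in it.

\emph{Clocked case.} The instant of the start record is $t_0$, and the instant of any other record is the value of its variable $t'$. Say that $e'$ follows $e$ if the participant $t$ of $e'$ is the instant of $e$. We require that this relation arranges all records in a path that begins with the start record. This is true in the log of every run, and the resulting order is definable in MSO. In the state after $e$, the individuals are $V_0$ and those created up to $e$. An atom belongs to that state iff some $e'\le e$ inserts it and no $e''$ with $e'<e''\le e$ deletes it. For each record other than the first, we require that its participants exist and its body holds in the preceding state. We also require that all states are consistent. These conditions restate the definition of a run.

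\emph{Insert-only case.} For a set $X$ of records, let $V_X$ consist of $V_0$ and the individuals created in $X$. Call $X$ \emph{closed} if it contains the start record and all participants of its records lie in $V_X$. A closed set defines a state, with individuals $V_X$ and the atoms inserted by $X$. We require:
\begin{enumerate}[label=(\roman*)]
\item the state of the set of all records is consistent;
\item for every closed $X$ other than the set of all records, some record outside $X$ has its participants in $V_X$ and its body true in the state of $X$.
\end{enumerate}
The log of a run satisfies (i). For (ii), take the first event of the run that is not in $X$. All earlier events are in $X$, so by monotonicity its participants exist and its body holds in the state of $X$. Conversely, assume (i) and (ii). Begin with the start record and repeatedly add a record given by (ii). The set stays closed, and the individuals that the added record creates are new, because each individual is created only once. This lists all records as a sequence of applicable events. Its states are contained in the last one, so they are consistent by (i).

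In both cases, the sentence for plans adds that the goal holds in the last state.
\end{proof}

\subsection{The main algorithm and its guarantees}

Algorithm~\ref{alg:plan} searches by increasing measure. In each round it also asks whether any run exceeds the current value.

\begin{algorithm}[t]
\caption{$\textsc{Widen}(\DM,G)$}\label{alg:plan}
\begin{algorithmic}[1]
\For{$k\gets0,1,2,\dots$}
  \If{$\DM$ has a plan for $G$ of measure at most $k$} \Return such a plan \EndIf
  \If{$\DM$ has no run of measure greater than $k$ and at most $k+v$} \Return \textsf{NO PLAN} \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Correctness and termination]\label{thm:planner}
Let $\DM$ be a clocked or insert-only TDKG with local rules, in one of the settings (S1)--(S3). Both tests of Algorithm~\ref{alg:plan} are decidable, and every answer of the algorithm is correct. It terminates if a plan exists, and it terminates if the measure of the runs of $\DM$ is bounded.
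\end{theorem}
\begin{proof}
The first test asks whether the sentence for plans of Lemma~\ref{lem:runs} has a finite model. The second asks the same for the sentence for runs of measure at most $k+v$, conjoined with the statement that the measure exceeds $k$. All such models have treewidth at most $k+v+|V_0|+1$, so Theorem~\ref{thm:tools}(a) decides both tests. If the first succeeds, a log is found by enumeration and ordered as in the proof of Lemma~\ref{lem:runs}.

One event raises the measure by at most $v$, because removing its arguments from the new interaction graph leaves a subgraph of the old one. The empty run has measure $0$, and prefixes of runs are runs. So if some run has measure greater than $k$, then its shortest prefix with this property has measure at most $k+v$. When the algorithm answers \textsf{NO PLAN}, all runs therefore have measure at most $k$, and none of them is a plan. The algorithm stops at the latest when $k$ reaches the measure of a plan or a bound on the measure of all runs.
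\end{proof}

The theorem concerns the runs of $\DM$ itself. It thus also applies when the bound is due to the ontology and not to the skeleton.

\begin{remark}
The restriction to clocked or insert-only TDKGs is needed. Unclocked rules with deletions can simulate a Turing machine on a growing path of cells, using plain facts only, and all their runs have width at most $1$. In a clocked TDKG the order of the visits to the cells is part of the interaction graph.
\end{remark}

\section{Undecidability beyond the Bounds}
\label{sec:undec}

\subsection{A terminology that inspects drawings}

An instance $\TP$ of the \emph{rectangle tiling problem} has a finite set of tiles, two compatibility relations $H_E$ and $H_N$, and tiles $\theta_0$ and $\theta_1$. A \emph{solution} assigns tiles to a grid $\{0,\dots,w\}\times\{0,\dots,h\}$ of any size. It must put $\theta_0$ at $(0,0)$ and $\theta_1$ at $(w,h)$, and respect $H_E$ along the east edges and $H_N$ along the north edges. Solvability is undecidable; see, for example, \cite{lutzwolter}.

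A grid is drawn with the roles $e_0,e_1,n_0,n_1$ and \sn{origin} and the concepts \sn{Node}, \sn{Wire}, \sn{Start}, \sn{Right}, $\neg\sn{Right}$, \sn{Top} and $\neg\sn{Top}$. We call these the \emph{drawing vocabulary}. In an interpretation, $y$ is an \emph{$E$-successor} of $x$ if $y\in\sn{Node}$ and, for some $i\in\{0,1\}$, a non-empty $e_i$-path leads from $x$ to $y$ with all its inner elements in \sn{Wire}. The \emph{$N$-successors} are defined in the same way from $n_0$ and $n_1$.

We write $[E]C$ for $\forall e_0.Q_{e_0,C}\sqcap\forall e_1.Q_{e_1,C}$, and likewise $[N]C$. Here $Q_{r,C}$ is a fresh name with the axioms
\[
Q_{r,C}\sqcap\sn{Wire}\sqsubseteq\forall r.Q_{r,C},\qquad Q_{r,C}\sqcap\sn{Node}\sqsubseteq C .
\]
In a model of these axioms, $[E]C$ implies that all $E$-successors are in $C$. If the names $Q_{r,C}$ get the largest extensions that the axioms allow, inner boxes first, then the converse holds too. Boxes will occur only positively on right-hand sides. When we use or construct a model, we may therefore read them as quantifiers over successors.

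The $\ALCF$ terminology $\TB_\TP$ declares the five roles functional. It contains the axioms for the boxes and the following ones, where $\theta\neq\theta'$ range over tiles in \eqref{ax:tiles}.
\begin{gather}
\sn{Node}\sqcap\sn{Wire}\sqsubseteq\bot,\qquad
\sn{Node}\sqsubseteq(\forall e_0.\bot\sqcup\forall e_1.\bot)\sqcap(\forall n_0.\bot\sqcup\forall n_1.\bot),\label{ax:fun}\\
\sn{Node}\sqcap L\sqsubseteq[N]L\ \text{ for }L\in\{\sn{Right},\neg\sn{Right}\},\qquad
\sn{Node}\sqcap L\sqsubseteq[E]L\ \text{ for }L\in\{\sn{Top},\neg\sn{Top}\},\label{ax:border}\\
\sn{Node}\sqsubseteq\textstyle\bigsqcup_\theta B_\theta,\qquad B_\theta\sqcap B_{\theta'}\sqsubseteq\bot,\label{ax:tiles}\\
\sn{Start}\sqsubseteq\sn{Node}\sqcap B_{\theta_0},\qquad \sn{Node}\sqcap\sn{Right}\sqcap\sn{Top}\sqsubseteq B_{\theta_1},\label{ax:corners}\\
\sn{Node}\sqcap B_\theta\sqsubseteq[E]\bigl(\textstyle\bigsqcup_{(\theta,\eta)\in H_E}B_{\eta}\bigr)\sqcap[N]\bigl(\textstyle\bigsqcup_{(\theta,\eta)\in H_N}B_{\eta}\bigr),\label{ax:match}\\
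Z\sqsubseteq(\neg\sn{Right}\sqcap[E]Z)\sqcup(\neg\sn{Top}\sqcap[N]Z)\sqcup
(\neg\sn{Right}\sqcap\neg\sn{Top}\sqcap[E][N]X\sqcap[N][E]\neg X).\label{ax:defect}
\end{gather}
The concept $Z$ marks a path to a defect of the drawing. The goal is always
\[
G^{*}=\{\sn{Start}(x),\ (\neg Z)(x)\}.
\]

\begin{lemma}[The goal certifies a tiling]\label{lem:sound}
Under either semantics, let $\KB$ be a consistent KB over $\TB_\TP$ whose assertions do not mention $Z$, $X$ or the names $Q_{r,C}$. If $G^{*}$ holds in $\KB$, then $\TP$ has a solution.
\end{lemma}
\begin{proof}
Take a model, and let $a$ be the element denoted by a witness of $G^{*}$. By functionality and \eqref{ax:fun}, each node $x$ has at most one $E$-successor $E(x)$ and at most one $N$-successor $N(x)$. We \emph{permit} an east move at the nodes outside \sn{Right} and a north move at the nodes outside \sn{Top}. Call a node \emph{reachable} if permitted moves lead to it from $a$. We claim:
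\begin{enumerate}[label=(\roman*)]
\item every permitted move at a reachable node has a target;
\item no infinite sequence of permitted moves starts at $a$;
\item $N(E(x))=E(N(x))$ for every reachable $x$ outside \sn{Right} and \sn{Top}.
\end{enumerate}
If (i) or (ii) fails, reinterpret $Z$ as the set of nodes on the offending sequence from $a$. Each of them satisfies the first or the second disjunct of \eqref{ax:defect}; in case (i), the last one does so vacuously. In (iii), both sides exist by (i) and \eqref{ax:border}. If they differ, let $Z$ be the set of nodes on a sequence from $a$ to $x$, and let $X=\{N(E(x))\}$. Then $x$ satisfies the third disjunct. In all cases, after the names $Q_{r,C}$ are adjusted, we have a model of $\KB$ with $a\in Z$. This contradicts $G^{*}$ and proves the claim.

By (i) and (ii) there are a least $w$ with $E^w(a)\in\sn{Right}$ and a least $h$ with $N^h(a)\in\sn{Top}$. Put $g(i,j)=N^j(E^i(a))$ for $i\le w$. We show by induction on $j\le h$ that the nodes $g(i,j)$ exist and are reachable, that $g(i,j)\in\sn{Right}$ iff $i=w$, and that $E(g(i,j))=g(i+1,j)$ for $i<w$. This is clear for $j=0$. If it holds for $j$, then by \eqref{ax:border} all nodes of row $j$ agree with $N^j(a)$ on \sn{Top}. For $j<h$ they thus permit a north move, and row $j+1$ exists by (i). It inherits membership in \sn{Right} by \eqref{ax:border} and its east edges by (iii).

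In particular $g(w,h)$ is in \sn{Right} and \sn{Top}. By \eqref{ax:tiles}--\eqref{ax:match}, the tiles of the nodes $g(i,j)$ form a solution.
\end{proof}

An \emph{image} of a grid in an interpretation is a map $g$ from the grid into \sn{Node} with two properties. It sends east and north edges to pairs of a node and an $E$- or $N$-successor, respectively. And $g(p)$ is in \sn{Right} iff $p$ is in the last column, and in \sn{Top} iff $p$ is in the last row.

\begin{lemma}[A grid has no defect]\label{lem:complete}
If $g$ is an image of a grid in a model of \eqref{ax:defect} and of the axioms for the boxes, then $g(0,0)\notin Z$.
\end{lemma}
\begin{proof}
Otherwise choose $(i,j)$ with $g(i,j)\in Z$ and $i+j$ maximal. The first disjunct of \eqref{ax:defect} would give $g(i+1,j)\in Z$, and the second $g(i,j+1)\in Z$. The third would put $g(i+1,j+1)$ both inside and outside $X$.
\end{proof}

\subsection{Drawing on a minor}

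Let $\SK$ be a skeleton and fix $o\in V_0$. The refinement $\SK^{*}$ has no initial assertions. For each rule $r$ of $\SK$, consider the atoms of the drawing vocabulary whose arguments are $o$, participants of $r$ or new variables of $r$. For each set of such atoms, $\SK^{*}$ has a variant of $r$ that also inserts this set. These rules do not depend on $\TP$. By Lemma~\ref{lem:sound}, if $\SK^{*}$ with the terminology $\TB_\TP$ has a plan for $G^{*}$, then $\TP$ has a solution.

Conversely, take any run of $\SK$. By choosing variants, we can insert any concept assertions of the drawing vocabulary on its created individuals, any role assertions along the edges of its interaction graph, and any assertions $\sn{origin}(o,u)$ with $u$ created. No assertion is tested or deleted. The result is therefore a run as soon as its last state is consistent.

\begin{proposition}[Unbounded width]\label{prop:width}
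Let $\SK$ have unbounded width. Under either semantics, $\SK^{*}$ with $\TB_\TP$ has a plan for $G^{*}$ iff $\TP$ has a solution.
\end{proposition}
\begin{proof}
Take a solution. By Theorem~\ref{thm:tools}(c), its grid is a minor of the interaction graph of some run of $\SK$. Let $W_p$ be the branch set of the grid point $p$, and choose a centre $u_p\in W_p$. For each east or north edge $p\to q$, choose a simple path from $u_p$ to $u_q$ inside $W_p\cup W_q$. Along this path assert the role $e_{i\bmod2}$ if the edge goes east from column $i$, and $n_{j\bmod2}$ if it goes north from row $j$. Assert \sn{Wire} of its inner vertices. Of each centre assert \sn{Node} and the correct one of \sn{Right} and $\neg\sn{Right}$, and of \sn{Top} and $\neg\sn{Top}$. Assert \sn{Start} of $u_{(0,0)}$.

Paths with the same role lie in disjoint unions of branch sets, so every role is functional. No centre is an inner vertex of a path, and at most one east path and one north path leave each centre. Now interpret every name by itself and the drawing vocabulary as asserted. Put the tiles of the solution on the centres, and let $Z$ and $X$ be empty. The successor relations between nodes are exactly the edges of the grid, so this is a model, and it has unique names. In every model the centres form an image of the grid. Hence $G^{*}$ holds by Lemma~\ref{lem:complete}.
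\end{proof}

\subsection{Folding a path}

\begin{proposition}[Unbounded depth]\label{prop:depth}
Let $\SK$ have unbounded depth. Under OWL semantics, $\SK^{*}$ with $\TB_\TP$ has a plan for $G^{*}$ iff $\TP$ has a solution.
\end{proposition}
\begin{proof}
Take a solution. For each point $p$ of its grid, fix a path $\gamma_p$ of east and north edges from $(0,0)$ to $p$. For each edge $p\to q$, form the closed walk that follows $\gamma_p$, then this edge, and then $\gamma_q$ backwards. Concatenate all these closed walks into one walk $p_0,\dots,p_\ell$ with $p_0=(0,0)$.

Since the depth is unbounded, the interaction graph of some run of $\SK$ contains a simple path $u_0,\dots,u_\ell$. Assert of $u_i$ the concepts that were asserted of the centre of $p_i$ in the previous proof. Between $u_i$ and $u_{i+1}$ assert $e_0$ or $n_0$, according to the kind and the direction of the grid edge between $p_i$ and $p_{i+1}$. Assert $\sn{origin}(o,u_i)$ whenever $p_i=(0,0)$.

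To obtain a model, interpret $u_i$ by the point $p_i$ of the tiled grid and every other name by an additional element. The last state is therefore consistent.

Now take any model. Since \sn{origin} is functional, all $u_i$ with $p_i=(0,0)$ denote one element $z$. Since $e_0$ and $n_0$ are functional, following the roles of $\gamma_p$ from $z$ leads to at most one element, which we call $g(p)$. Consider the closed walk for an edge $p\to q$. Both of its end individuals denote $z$. Its first part spells $\gamma_p$, and its last part, read from the end, spells $\gamma_q$. So the two individuals that stand for the edge denote $g(p)$ and $g(q)$. These two elements are thus joined by the role of the edge, and they satisfy the concepts of $p$ and of $q$. Hence $g$ is an image of the grid, and $G^{*}$ holds with the witness $u_0$ by Lemma~\ref{lem:complete}.
\end{proof}

\subsection{Deletions in place of functionality}

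\begin{proposition}[Clocked skeletons and $\ALC$]\label{prop:alc}
Let $\SK$ be clocked and of unbounded width. Under either semantics, $\textsc{Plan}(\SK,\ALC)$ is undecidable.
\end{proposition}
\begin{proof}
For each role $r\in\{e_0,e_1,n_0,n_1\}$ take fresh concept names $\sn{Free}_r$ and $\sn{Used}_{r,1},\dots,\sn{Used}_{r,v}$. Let $\TB^{-}_\TP$ be $\TB_\TP$ without functionality and with the axioms $\sn{Used}_{r,i}\sqcap\sn{Used}_{r,j}\sqsubseteq\bot$ for $i\ne j$. From $\SK^{*}$ keep the variants whose assertion atoms mention neither $o$ nor \sn{origin}, and that insert at most one atom $r(x,y)$ for each role $r$ and each variable $x$. Change them as follows.
\begin{itemize}
\item If the $i$-th participant $x$ is the source of an inserted $r$-atom, then require and delete $\sn{Free}_r(x)$, and insert $\sn{Used}_{r,i}(x)$.
\item If a new variable $x$ is not the source of an inserted $r$-atom, then insert $\sn{Free}_r(x)$.
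\end{itemize}
The result refines $\SK$, because refinements of a clocked skeleton may delete.

From any model of a state we obtain a model with domain $V$. Put a name into the concept names that its denotation belongs to, and interpret the roles exactly as asserted. This preserves $\TB^{-}_\TP$, in which roles occur only in universal restrictions that stand positively on right-hand sides. As $\sn{Free}_r$ does not occur in the terminology, we may also interpret it exactly as asserted. So in a consistent state, $\sn{Free}_r(a)$ is entailed only if it is stated.

By induction over a run, an individual with $\sn{Free}_r$ has no outgoing $r$-assertion, and no individual has two. Here one event cannot insert two such assertions through different participants with the same value, because the concepts $\sn{Used}_{r,i}$ would clash. Hence the model with domain $V$ of the last state of a plan satisfies $\TB_\TP$. The concepts $\sn{Used}_{r,i}$ do not affect the argument of Lemma~\ref{lem:sound}, which changes only $Z$, $X$ and the names $Q_{r,C}$. Applied to this model, that argument yields a solution of $\TP$.

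Conversely, given a solution, carry out the drawing of Proposition~\ref{prop:width}, inserting each assertion once. Each individual is the source of at most one $r$-assertion, so the required $\sn{Free}_r$ is present and no clash occurs. The model of that proof shows that all states are consistent, if $\sn{Free}_r$ is the whole domain and $\sn{Used}_{r,i}$ is as asserted at the end. The goal holds, because Lemma~\ref{lem:complete} does not use functionality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A bound on the width or the depth of $\SK$ also holds for its refinements. Theorem~\ref{thm:planner} then gives decidability: for (a) in setting (S1), for (b) in (S3), and for (c) in (S1) and (S2). If there is no such bound, undecidability follows from Propositions~\ref{prop:width}, \ref{prop:depth} and~\ref{prop:alc}, respectively.
\end{proof}

\section{Two Fragments}
\label{sec:fragments}

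Call a rule \emph{guarded} if it has at most one participant or its body has a plain atom that contains all participants. The rest of its body and its insert template are arbitrary.

\begin{corollary}[Guarded creation]\label{cor:guarded}
Under unique names, plan existence is decidable for insert-only $\SROIQ$ TDKGs with guarded local rules.
\end{corollary}
\begin{proof}
Give each event a bag with its arguments outside $V_0$. Its participants outside $V_0$, if there are any, all occur in one earlier event, namely one that inserted the guard fact or created the only participant. Attach its bag to the bag of that event. The other members of the bag are new. This gives a tree decomposition of each component, of width less than $v$. Apply Theorem~\ref{thm:planner}.
\end{proof}

A clocked TDKG has \emph{bounded activity} if every participant $x$ other than the instant has the plain precondition $\sn{Active}(x)$, and some number $b$ bounds the number of active individuals in all reachable states. Inactive individuals remain in the KB, and their number is not bounded.

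\begin{corollary}[Bounded activity]\label{cor:active}
Under unique names, plan existence is decidable for clocked $\SROIQ$ TDKGs with local rules and bounded activity. The number $b$ need not be known.
\end{corollary}
\begin{proof}
Let the $i$-th bag contain the created individuals that are active before the $i$-th event or are arguments of it. Consider a member that the $i$-th event does not create. It satisfies \sn{Active} or \sn{Now} before that event. So it was an argument of the preceding event or was active before it, and in both cases it lies in the preceding bag. The bags thus form a path decomposition of width less than $b+v$. Apply Theorem~\ref{thm:planner}.
\end{proof}

By setting (S2), both corollaries also hold for $\SROI$ under OWL semantics. With functional roles they fail under that semantics.

\begin{corollary}[OWL semantics]\label{cor:owl}
Under OWL semantics, both fragments are undecidable for $\ALCF$. Moreover, for a clocked skeleton $\SK$, the problem $\textsc{Plan}(\SK,\SROIQ)$ is decidable iff the length of the runs of $\SK$ is bounded.
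\end{corollary}
\begin{proof}
A clocked run with $n$ events creates at most $vn$ individuals, and its $n$ created instants form a path. So bounded depth and bounded length coincide, and Theorem~\ref{thm:main}(b) gives the second claim. For the first, apply Proposition~\ref{prop:depth} to two skeletons of unbounded depth: the bank with \sn{Open} and \sn{Derive}, whose rules are guarded, and the skeleton whose only rule advances the clock.
\end{proof}

\section{Discussion and Conclusion}
\label{sec:discussion}

For clocked and for insert-only TDKGs with local actions, one graph parameter decides whether a skeleton can be combined with arbitrary $\SROIQ$ ontologies without losing decidability. With unique names it is treewidth, and under OWL semantics it is tree-depth. Nominals, inverse roles, role chains and general number restrictions do not move either limit beyond where $\ALCF$ already puts it. The difference between the two limits bears on the design of action languages. If created individuals are declared different from all others, a bound on the plan length can be replaced by a bound on the width. If they are not, and the timeline is recorded, then no condition on the skeleton weaker than bounded length suffices.

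\paragraph{Limitations.}
\begin{itemize}[leftmargin=1.2em]
\item \emph{Action model.} Rules that update all matches of their body at once are not covered (Remark~\ref{rem:model}), and negative role assertions are restricted to simple roles.
\item \emph{Scope of the classification.} It concerns all refinements of a skeleton together. A particular class of refinements may be decidable although the skeleton has unbounded width.
\item \emph{Open cases.} For insert-only skeletons and logics without number restrictions, we show only that bounded width is sufficient. We do not classify TDKGs that delete but are not clocked.
\item \emph{Cost.} The planner establishes decidability. We do not determine the complexity, and the number of blueprints makes a direct implementation impractical.
\end{itemize}

\paragraph{Future work.} Natural next steps are the exact complexity of the two fragments, the open cases above, and actions with non-local effects.

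\end{document}
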